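# DISCRETE DYNAMIC PROGRAMMING WITH A SMALL RANDOM INTEREST RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [2] proved that a Markovian decision process with $S$ states and finitely many actions has a stationary policy that is best at every sufficiently small constant interest rate. Miller and Veinott [8] found such a policy by a finite policy improvement method that inspects Laurent coefficients of index at most $S$. We extend their theorem to rates that vary with time and chance, and that the decision maker may observe. Throughout, the rates are nonnegative, a perpetuity has a finite price, and the rates are generated by a Markov environment that is independent of the system and affects only the discounting.

Let $m_n$ be the $n$th alternating difference of the current prices of bonds of maturities $0,\dots,n$. Suppose that $0\le m_S\le\delta m_{S-1}$ in every environment, where $\delta>0$ is an explicit constant of the decision process. We show that every step of the Miller–Veinott method is then an improvement, and that its final policy is exactly optimal, although it ignores the rates (Theorem 1). A small constant rate is a special case. The index $S$ may be replaced by the rank of the transition law, but in general not by $S-1$ (Theorem 2).

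For each $\nu\ge0$ we also characterize the sequences of uniformly vanishing rates under which this optimality holds in all processes whose comparisons are decided by the Laurent coefficients of index at most $\nu$ (Theorem 3). Finally, we treat a fixed smooth model of the interest rate with a shrinking decision period (Theorem 4). If a positive, nonconstant rate follows a finite irreducible Markov chain, there is a finite critical number of states. Below it the rate can be ignored in every process once the period is short enough, and above it this fails in some process.

For a constant rate, Veinott [15] refined the method of [8] and its truncation, O'Sullivan and Veinott [10] gave a polynomial algorithm, and Allamigeon, Gaubert, Grand-Clément and Katz [1] sharpened the bounds on how small the rate must be. For other deterministic weightings of the rewards, Sladký [12], Renault and Venel [11], Neyman [9] and Stettner [14] obtain optimality in a limiting or approximate sense. Feinberg and Shwartz [4] and Carmon and Shwartz [3] treat sums of exponentials and obtain optimal policies that are stationary after finitely many periods. Stachurski and Zhang [13] develop dynamic programming with random discount factors, where optimal decisions depend on the environment. Our question is when the policy computed for a constant rate loses nothing at all, from the first period on.

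**2. Preliminaries.** We keep the notation of [8]. A *problem* consists of states $1,\dots,S$, finite action sets $A_s$, rewards $r(s,a)$ and transition probabilities $p(t\mid s,a)$. Each $f\in F=\times_s A_s$ has a reward vector $r(f)$ and a Markov matrix $P(f)$. Let $d\le S$ be the dimension of the span of all the vectors $p(\cdot\mid s,a)$. For $f,g\in F$ put

$$\alpha(z;g,f)=r(g)-r(f)+z[P(g)-P(f)][I-zP(f)]^{-1}r(f).\tag{1}$$

The Taylor coefficients of $\alpha$ at $z=0$ are bounded, and its $s$th component $\alpha_s$ depends on $g$ only through $g(s)$.

At $z=(1+\rho)^{-1}$, (1) is the gain from using $g$ once before $f^\infty$ at the constant rate $\rho$. By Lemma 3 of [8] it equals $\sum_{n\ge-1}\rho^n\psi_n(g,f)$ for small $\rho>0$. Write $\Psi=(\psi_{-1},\psi_0,\dots)$ and $\Psi_n=(\psi_{-1},\dots,\psi_n)$. We say $\alpha_s$ has *order* $n$ and *leading coefficient* $\psi\neq0$ if $\alpha_s(z)/(1-z)^n\to\psi$ as $z\to1$. These are the index and the value of the first nonzero entry in row $s$ of $\Psi$.

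The notation $\Psi\succcurlyeq0$ means that every nonzero row has a positive first nonzero entry, and $\Psi\succ0$ means that also $\Psi\ne0$. A policy is *Blackwell optimal* if it is best at all small constant rates. We use two facts from Theorem 3 and Corollary 1 of [8]: $f^\infty$ is Blackwell optimal if and only if $\Psi(g,f)\preccurlyeq0$ for all $g\in F$, and every sequence with $\Psi(f_i,f_{i-1})\succ0$ is finite.

Now let the *environment* be a Markov chain on a measurable space $E$, moving independently of the system. Each of its transitions carries a discount factor in $[0,1]$. Let $(Bu)(e)$ be the expected discounted value, in environment $e$, of a payment $u(e')$ made in the next environment $e'$. Thus $B$ is a substochastic kernel, and $b_k=B^k1$ is the price of a bond of maturity $k$. We call $B$ a *discount operator* if

$$G=\sum_{k\ge0}b_k$$

is finite at every $e$. Define

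$$m_{-1}=G,\qquad m_n=(I-B)^n1=\sum_{k=0}^n(-1)^k\binom nk b_k\quad(n\ge0).$$

For a constant rate, $E$ is a point and $m_n=[\rho/(1+\rho)]^n$. A deterministic schedule of rates is obtained by taking the date as the environment.

Inequalities between functions are pointwise, and $u>v$ means $u\ge v$ and $u\neq v$. Let $U$ be the Banach space of measurable $u$ with norm $\sup|u|/G<\infty$. We have $G\ge 1$ and $BG=G-1$, so $B$ has norm at most one on $U$. Also $B^NG\downarrow0$ pointwise.

For a power series $h=\sum h_kz^k$ with bounded coefficients, put $\langle h\rangle=\sum h_kb_k\in U$. In particular $m_n=\langle(1-z)^n\rangle$ for $n\ge-1$. If $q$ has absolutely summable coefficients, then $q(B)$ is a bounded operator on $U$, and rearranging an absolutely convergent double series gives

$$q(B)\langle h\rangle=\langle qh\rangle.\tag{2}$$

With a constant rate one may divide an inequality by the positive number $\det(I-zP)$. The following lemma shows that one may still do so when $z$ is replaced by $B$. The factorization in its proof is the classical one given by Gaussian elimination.

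LEMMA 1. *Let $P$ be a Markov matrix, $D(z)=\det(I-zP)$ and $u\in U$. If $D(B)u\ge0$, then $u\ge D(B)u$. In particular, $(I-B)u\ge0$ implies $u\ge0$.*

PROOF. Let $P_i$ be the leading $i\times i$ block of $P$, and let $D_i=\det(I-zP_i)$, with $D_0=1$. By Schur's formula $D_i=D_{i-1}(1-q_i)$ for $|z|<1$, where

$$q_i(z)=zP_{ii}+z^2\sum_{j,k<i}P_{ij}\,[(I-zP_{i-1})^{-1}]_{jk}\,P_{ki}.$$

The coefficient of $z^N$ in $q_i$ is the probability that the chain, started at $i$, first returns to $i$ at time $N$ and visits only smaller states in between. Hence $D=\prod_i(1-q_i)$, where each $q_i$ has no constant term and has nonnegative coefficients with sum at most one.

Let $q$ be such a series, and suppose $v=u-q(B)u\ge0$. For $N\ge1$,

$$u=\sum_{j<N}q(B)^jv+q(B)^Nu\ge v+q(B)^Nu.$$

The series $q^N$ has no terms of degree below $N$, so $|q(B)^Nu|\le\|u\|B^NG\to0$. Thus $u\ge v$. Removing the factors of $D(B)$ one at a time proves the first assertion. The second is the case $P=(1)$. ∎

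A *policy* is now a sequence $\pi=(\phi_1,\phi_2,\dots)$ of measurable maps from $E$ to $F$. It is *blind* if all these maps are constant. The blind policies are those of [8]. For $v\in U^S$ define the monotone operator

$$(L_\phi v)(e)=r(\phi(e))+P(\phi(e))(Bv)(e).$$

The expected total discounted reward, as a function of the initial state and environment, is

$$V_B(\pi)=\lim_{N\to\infty}L_{\phi_1}\cdots L_{\phi_N}0.\tag{3}$$

It is bounded in absolute value by $G\max|r(s,a)|$ and satisfies $V_B(\phi,\pi)=L_\phi V_B(\pi)$. Since $B^NG\to0$, any $v\in U^S$ may replace $0$ in (3). We call $\pi^*$ *$B$-optimal* if $V_B(\pi^*)\ge V_B(\pi)$ for all $\pi$, from every initial state and environment.

For $f,g\in F$ we have $V_B(f^\infty)=\sum_kb_kP(f)^kr(f)$. Therefore

$$\Delta(g,f)\equiv V_B(g,f^\infty)-V_B(f^\infty)=\langle\alpha(\cdot\,;g,f)\rangle.\tag{4}$$

The next lemma carries over the improvement argument of Howard [7] and Blackwell [2].

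LEMMA 2. *Let $f\in F$.*

(a) *If $\Delta(g,f)>0$, then $V_B(g^\infty)>V_B(f^\infty)$.*

(b) *If $\varepsilon\ge0$ and $\Delta_s(g,f)\le\varepsilon$ for all $s$ and $g\in F$, then every component of $V_B(\pi)-V_B(f^\infty)$ is at most $\varepsilon G$, for every $\pi$.*

(c) *$f^\infty$ is $B$-optimal if and only if $\Delta(g,f)\le0$ for all $g\in F$.*

(d) *If a blind policy $\pi=(f,\pi')$ is $B$-optimal, so is $f^\infty$.*

PROOF. Let $v=V_B(f^\infty)$. In (a), monotonicity gives $L_g^Nv\ge L_gv>v$, and we let $N\to\infty$.

In (b), let $v'$ be $v$ with $\varepsilon G$ added to each component. Since $BG=G-1$, we have $L_gv'\le v'$ for every $g\in F$, and hence $L_\phi v'\le v'$ for every $\phi$. Now use (3). Part (c) follows from (b) and (4).

In (d), $V_B(\pi)=L_fV_B(\pi')\le L_fV_B(\pi)$. Iterating gives $V_B(\pi)\le V_B(f^\infty)$. ∎

REMARK. The inequality $L_gv'\le v'$ holds action by action. Thus (b), and every assertion below that a policy is $B$-optimal, remains true when randomized and history dependent competitors are allowed.

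**3. Finding optimal policies under a random rate.** We first clear the denominator in (1). Comparisons by such polynomials are familiar for a constant rate. See [6], and see [1], which contains the degree bound of the next lemma in terms of $S$.

LEMMA 3. *Let $f,g\in F$, let $s$ be a state, and put $D(z)=\det[I-zP(f)]$. There are numbers $c_1,\dots,c_d$ such that*

$$D(z)\,\alpha_s(z;g,f)=\sum_{i=1}^dc_i(1-z)^i.\tag{5}$$

*If $\alpha_s\ne0$, its order is at most $d-1$, and its leading coefficient has the sign of the first nonzero $c_i$.*

PROOF. Let $p$ and $p'$ be the $s$th rows of $P(f)$ and $P(g)$. By Schur's formula the left side of (5) is

$$\det\begin{bmatrix}I-zP(f)&r(f)\\-z(p'-p)&r_s(g)-r_s(f)\end{bmatrix}.\tag{6}$$

The matrix that multiplies $z$ in (6) has rank at most $d$, so the determinant has degree at most $d$. It vanishes at $z=1$, where the first $S$ columns sum to zero. This proves (5).

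Since $D$ is positive on $[0,1)$ and $D(1)=0$, we may write $D=(1-z)^\kappa \tilde D$ with $\kappa\ge1$ and $\tilde D(1)>0$. If $c_j$ is the first nonzero coefficient, then $\alpha_s$ has order $j-\kappa\le d-1$ and leading coefficient $c_j/\tilde D(1)$. ∎

For each nonzero polynomial (5), with first nonzero coefficient $c_j$, form the ratio $|c_j|/\sum_i|c_i|$. For fixed $f$ there is at most one such ratio for each state and action. Let $\delta(f)\in(0,1]$ be the least of them, or $1$ if there are none. Put $\delta_0=\min_f\delta(f)$.

THEOREM 1. *Let $f\in F$ and $0<\delta\le\delta(f)$, and let $B$ be a discount operator with*

$$0\le m_d\le\delta\,m_{d-1}.\tag{7}$$

*Either $\Psi_{d-1}(g,f)\succ0$ for some $g\in F$, and then $V_B(g^\infty)>V_B(f^\infty)$ for each such $g$; or $\Psi_{d-1}(g,f)\preccurlyeq0$ for all $g\in F$, and then $f^\infty$ is $B$-optimal.*

PROOF. For $1\le i\le d$, the operator $(I-B)^{d-i}$ takes $m_i$ to $m_d$, and takes $\delta m_{i-1}-m_i$ to $\delta m_{d-1}-m_d$. By (7) and repeated use of Lemma 1,

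$$0\le m_i\le\delta m_{i-1},\qquad i=1,\dots,d.\tag{8}$$

No $m_i$ vanishes identically, since Lemma 1 would then give $-1\ge0$.

Fix $g$ and $s$. If row $s$ of $\Psi_{d-1}(g,f)$ is zero, then $\alpha_s=0$ by Lemma 3, so $\Delta_s(g,f)=0$. Otherwise let $\sigma$ be the sign of its first nonzero entry. This is also the sign of the first nonzero coefficient $c_j$ in (5). By (2), (4), (8) and the definition of $\delta(f)$,

$$\sigma D(B)\Delta_s(g,f)=\sigma\sum_{i\ge j}c_im_i\ge\Big(|c_j|-\delta\sum_{i>j}|c_i|\Big)m_j\ge\delta|c_j|\,m_j.$$

Lemma 1 now yields

$$\sigma\Delta_s(g,f)\ge\delta|c_j|\,m_j>0.$$

Hence $\Psi_{d-1}(g,f)\succ0$ implies $\Delta(g,f)>0$, and $\Psi_{d-1}(g,f)\preccurlyeq0$ implies $\Delta(g,f)\le0$. The two conclusions follow from (a) and (c) of Lemma 2.

The alternatives are exhaustive. Indeed, if row $s$ of $\Psi_{d-1}(g,f)$ is lexicographically positive, then replacing $f(s)$ alone by $g(s)$ gives a $g'$ with $\Psi_{d-1}(g',f)\succ0$. ∎

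COROLLARY 1. *Starting from any $f_0\in F$, choose $f_i$ with $\Psi_{d-1}(f_i,f_{i-1})\succ0$ for as long as possible. The process stops at some $f_N$. Simultaneously for all discount operators satisfying (7) with $\delta=\delta_0$,*

$$V_B(f_0^\infty)<V_B(f_1^\infty)<\cdots<V_B(f_N^\infty),$$

*and $f_N^\infty$ is $B$-optimal. For each such $B$ and each $f\in F$, the policy $f^\infty$ is $B$-optimal if and only if it is Blackwell optimal.*

PROOF. By Lemma 3, corresponding rows of $\Psi_{d-1}$ and $\Psi$ have the same lexicographic sign. Combine Theorem 1 with the two facts quoted from [8]. ∎

REMARK. Suppose the rewards are integers of absolute value at most $W\ge1$ and the probabilities are multiples of $1/M$. Then

$$\delta_0\ge[(S+1)W(3M)^S]^{-1}.$$

To see this, add row $s$ of (6) to the last row and expand along the last column. Each row of each minor has the form $(u-p)+(1-z)p$, with $u$ a coordinate vector and $p$ a probability vector. Hence each $M^Sc_i$ is an integer, and $\sum|c_i|\le(S+1)W3^S$. Finer estimates for polynomials of this kind are in [1].

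Condition (7) involves only bonds of maturity at most $d$. For a constant rate it reads $\rho/(1+\rho)\le\delta$, so Theorem 1 contains the improvement and optimality assertions of Theorem 3 of [8], with the truncation of its Theorem 4(a).

The rates in (7) need not be bounded away from zero. For example, let date $t$ have weight $w(t)=(1+\kappa t)^{-2}$. The function $\chi=(-1)^{d-1}w^{(d-1)}$ satisfies $0\le-\chi'\le\kappa(d+1)\chi$, and $w(t)m_{d-1}(t)$ is a fixed average of translates of $\chi$. Thus (7) holds when $0<\kappa\le\delta/(d+1)$. Random examples appear in Section 5.

**4. Necessary conditions.** We use the familiar device of laying out the coefficients of a polynomial as rewards along a path (compare [5]). Let $\ell\ge2$ and $\gamma(z)=\sum_{j<\ell}\gamma_jz^j$. The *tour problem* $(\ell,\gamma)$ has states $0,\dots,\ell-1$. In state $j$ the action *go* earns $\gamma_j$ and leads to $j+1$ modulo $\ell$. In state $0$ there is a second action, *rest*, which earns nothing and stays at $0$.

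In state $0$, the function (1) equals $\gamma(z)$ for going once against the policy of resting. It equals $-(1-z)\gamma(z)/(1-z^\ell)$ for resting once against the policy of going. By Lemma 2(c),

$$\text{resting is $B$-optimal}\iff\langle\gamma\rangle\le0,\qquad
\text{going is $B$-optimal}\iff\Big\langle\frac{(1-z)\gamma}{1-z^\ell}\Big\rangle\ge0.\tag{9}$$

If both conditions fail, no blind policy is $B$-optimal, by Lemma 2(d).

THEOREM 2. *For each $S\ge2$ there is a deterministic problem with $S$ states and $d=S$ that has the following property. For every $\delta\in(0,1)$ there is a discount operator with $0\le m_{d-1}\le\delta m_{d-2}$ under which no blind policy is $B$-optimal.*

PROOF. Take the tour problem with $\ell=S$ and $\gamma=(1-z)^{S-1}$. Put $\theta=1-\delta$ and $\eta=\delta^{S-1}$. Let $E=\{0,1\}$, and let both environments lead to $1$. The discount factor is $\theta$ from $1$, and $\theta/(1-\eta)\le1$ from $0$. Then

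$$\langle h\rangle(1)=h(\theta),\qquad\langle h\rangle(0)=\frac{h(\theta)-\eta h(0)}{1-\eta}.$$

So $m_n(1)=\delta^n$ and $m_n(0)=(\delta^n-\eta)/(1-\eta)$, which gives the stated inequalities.

The first condition in (9) fails because $\gamma(\theta)>0$. The second fails in environment $0$, because $1-\theta^S>\delta$ and hence $\delta^S/(1-\theta^S)<\eta$. ∎

Fewer differences are needed when ties are broken early. Define the *order of a problem* as the largest order of a nonzero $\alpha_s(\cdot\,;g,f)$, where $f^\infty$ is Blackwell optimal, or as $-1$ if all these functions vanish. The choice of $f$ is immaterial, since Blackwell optimal policies have the same values at small constant rates. By Lemma 3 the order is at most $d-1$. For $n\ge-1$ and $\ell\ge1$ put

$$x_{n,\ell}=\Big\langle\frac{(1-z)^{n+1}}{1-z^\ell}\Big\rangle=\sum_{k\ge0}B^{k\ell}m_{n+1}.$$

THEOREM 3. *Let $\nu\ge0$, and let $B_1,B_2,\dots$ be discount operators for which $\sup_e m_1(e)\to0$. The following are equivalent.*

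(a) *In each problem of order at most $\nu$, for all large $i$ there is a blind $B_i$-optimal policy.*

(b) *In each problem of order at most $\nu$, every stationary Blackwell optimal policy is $B_i$-optimal for all large $i$.*

(c) *For each $\ell\ge1$ and $\delta>0$, the operator $B_i$ satisfies $|x_{\nu+1,\ell}|\le\delta x_{\nu,\ell}$ for all large $i$.*

PROOF. Clearly (b) implies (a).

Assume (a), and first let $\ell\ge\nu+2$. Consider the two tour problems with $\gamma=(1-z)^\nu[\delta\pm(1-z)]$. In each, going is Blackwell optimal and the order is $\nu$. If resting were $B_i$-optimal, (9) and Lemma 1 would give $\delta\pm m_1\le0$, which is false for large $i$. So going is $B_i$-optimal for large $i$, and (9) gives $\delta x_{\nu,\ell}\pm x_{\nu+1,\ell}\ge0$. For smaller $\ell$, choose $q$ with $q\ell\ge\nu+2$ and use $x_{n,\ell}=\sum_{j<q}B^{j\ell}x_{n,q\ell}$. This proves (c).

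Assume (c), and let $f^\infty$ be Blackwell optimal in a problem of order at most $\nu$. The eigenvalues of $P(f)$ of modulus one are $\ell$th roots of unity for some $\ell$. Let $\alpha_s(\cdot\,;g,f)$ be nonzero, with order $n\le\nu$ and leading coefficient $\psi<0$. Its poles on the unit circle are simple, because its coefficients are bounded. Hence

$$h(z)=(1-z^\ell)\,\alpha_s(z)/(1-z)^{n+1}$$

is analytic on a neighborhood of the closed unit disk, and $h(1)=\ell\psi<0$. Choose $\delta\in(0,1)$ so small that $\sum_k|h_k|[(1+\delta)^k-1]\le|h(1)|$.

Let $B=B_i$ with $i$ large, and write $x=x_{n,\ell}$. Since $(I-B)x_{j,\ell}=x_{j+1,\ell}$, condition (c) and Lemma 1 give $|(I-B)x|\le\delta x$. Thus $x\ge0$ and $(1-\delta)^kx\le B^kx\le(1+\delta)^kx$. By (2) and (4),

$$\Delta_s(g,f)=h(B)x\le\Big(h(1)+\sum_k|h_k|\,[(1+\delta)^k-1]\Big)x\le0.$$

There are only finitely many triples $(f,g,s)$, so Lemma 2(c) gives (b). ∎

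**5. Short decision periods.** Small rates per period arise when the model of interest is fixed and decisions are made every $\rho$ units of time. Call a family of discount operators $B_\rho$ on a fixed $E$ *smooth* if, as $\rho\downarrow0$, we have $\sup G=O(\rho^{-1})$ and each $\rho^{-n}m_n$, $n\ge0$, converges uniformly to a bounded function $\mu_n$. Here are two examples.

(i) The environment is a finite Markov chain in continuous time with generator $Q$, and the instantaneous rate is $\lambda(e)>0$. With $R=\operatorname{diag}(\lambda)-Q$ we have $B_\rho=\exp(-\rho R)$, so $\mu_n=R^n1$.

(ii) The instantaneous rate at time $t\ge0$ is $\lambda(t)$, where $\inf\lambda>0$ and $\lambda$ and each of its derivatives are bounded. Put $w(t)=\exp(-\int_0^t\lambda)$. Then $w(t)m_n(t)$ is the integral of $(-1)^nw^{(n)}(t+t_1+\cdots+t_n)$ over $[0,\rho]^n$, so $\mu_n=(\lambda-d/dt)^n1$. For instance, $\mu_2=\lambda^2-\lambda'$.

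LEMMA 4. *If the family is smooth and $\alpha_s(\cdot\,;g,f)$ has order $n$ and leading coefficient $\psi$, then $\Delta_s(g,f)=\psi m_n+O(\rho^{n+1})$ uniformly on $E$.*

PROOF. The rational function $h=[\alpha_s-\psi(1-z)^n]/(1-z)^{n+2}$ has no poles inside the unit circle and at most simple poles on it. By partial fractions its coefficients are bounded. Therefore

$$|\Delta_s(g,f)-\psi m_n|=\Big|\sum_kh_kB_\rho^km_{n+2}\Big|\le\sup_k|h_k|\cdot G\cdot\sup|m_{n+2}|=O(\rho^{n+1}).\qquad∎$$

THEOREM 4. *Let $B_\rho$ be a smooth family and let $k\ge0$.*

(a) *Suppose $\inf\mu_k>0$. In each problem, a Blackwell optimal policy $f^\infty$ falls short of any other policy by at most $O(\rho^k)$, uniformly over policies, states and environments. If the order of the problem is at most $k$, in particular if $S\le k+1$, then $f^\infty$ is $B_\rho$-optimal for all small $\rho$.*

(b) *Suppose $\mu_{k+1}(e)<0$ for some $e$. There is a deterministic problem with $k+2$ states in which, for all small $\rho$, no blind policy is $B_\rho$-optimal. Its stationary Blackwell optimal policy loses at least a positive multiple of $\rho^k$ from some initial state and environment.*

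PROOF. (a) Telescoping gives $m_n=\sum_{N\ge0}B_\rho^Nm_{n+1}$ for $n\ge-1$. The case $n=0$ shows that $G\ge1/\sup m_1$, which is at least a positive multiple of $\rho^{-1}$. Descending from $n=k$, we find $c>0$ such that $m_n\ge c\rho^n$ for $-1\le n\le k$ and small $\rho$.

Every nonzero $\alpha_s(\cdot\,;g,f)$ has a negative leading coefficient. If its order is at most $k$, Lemma 4 gives $\Delta_s(g,f)\le0$ for small $\rho$. If its order exceeds $k$, the lemma gives $\Delta_s(g,f)=O(\rho^{k+1})$. Both assertions now follow from Lemma 2(b).

(b) Take the tour problem with $\ell=k+2$ and $\gamma=(1-z)^{k+1}$, in which going is Blackwell optimal. Let $v$ be its value from state $0$. The gain from resting once is $\Delta=B_\rho v-v$, and Lemma 4 gives

$$\Delta=-m_{k+1}/\ell+O(\rho^{k+2}).$$

Resting for $T$ periods before going gains $B_\rho^Tv-v=\sum_{N<T}B_\rho^N\Delta$. Since $|B_\rho^Nm_{k+1}-m_{k+1}|\le N\sup|m_{k+2}|$, there is a constant $K>0$ such that, for small $\rho$ and all $N$,

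$$(B_\rho^N\Delta)(e)\ge\ell^{-1}\rho^{k+1}\big(\tfrac12|\mu_{k+1}(e)|-KN\rho\big).$$

With $T=\lfloor|\mu_{k+1}(e)|/(4K\rho)\rfloor$, the gain is at least a positive multiple of $\rho^k$.

Resting forever is not $B_\rho$-optimal either. By (9) that would require $m_{k+1}\le0$ on all of $E$, and Lemma 1 would then give $1\le0$. Lemma 2(d) excludes every other blind policy. ∎

In both examples $\mu_1=\lambda$, so the loss from ignoring the rate is $O(\rho)$ in each problem. Whether it is exactly zero depends on the size of the problem.

COROLLARY 2. *In example (i), let $Q$ be irreducible and $\lambda$ nonconstant. There is a largest $k$ with $R^k1\ge0$, and $k\ge1$. In each problem with at most $k$ states, every stationary Blackwell optimal policy is $B_\rho$-optimal for small $\rho$. The same holds with $k+1$ states if $R^k1$ has no zero component. In some problem with $k+2$ states, no blind policy is $B_\rho$-optimal for any small $\rho$.*

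PROOF. All entries of $R^{-1}=\int_0^\infty\exp(-tR)\,dt$ are positive. As $\mu_n\ne0$, the inequality $\mu_n\ge0$ implies that all components of $\mu_{n-1}$ are positive. Also $\mu_1=\lambda$. By Theorem 4 it remains to show that some $\mu_n$ has a negative component.

Suppose not. Let $\tau$ be the Perron root of $R^{-1}$, with positive left and right eigenvectors $y$ and $v$ such that $yv=1$. Then $(\tau R)^{-n}\to vy$. The vectors $\tau^n\mu_n$ are nonnegative and satisfy $y(\tau^n\mu_n)=y1$, so they are bounded. Letting $n\to\infty$ in

$$1=(\tau R)^{-n}(\tau^n\mu_n)$$

gives $1=(y1)v$. Hence $\lambda=R1$ is constant, contrary to hypothesis. ∎

For example, let the rate switch between $1$ and $2$ with intensity $1/10$ in each direction. Then $\mu_2=(0.9,\,4.1)$, $\mu_3=(0.58,\,8.52)$ and $\mu_4=(-0.214,\,17.834)$. For short enough periods, the method of [8] solves each problem with at most four states exactly, and it loses $O(\rho^3)$ in any other problem. There is a problem with five states in which the loss is of exactly that order.

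We leave undecided the case of $k+1$ states in Corollary 2 when $R^k1$ has a zero component. The results enlarge the class of interest rates for which the method of [8] is valid; they give no new bound on its number of steps.
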